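# Active Monotone Classification When the Labels Are Not Monotone

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity lets an active learner infer many class labels from one query, but real labels violate it. We allow the hidden labels on a known finite poset to be arbitrary. We ask how many queries are needed to find a monotone classification function whose expected absolute error is at most $1+\varepsilon$ times the smallest possible, where $0<\varepsilon\le1$.

For $k$ classes and the hardest poset with $n$ points and width at most $w$, the answer is

$$\Theta\Big(\min\Big\{n,\ \frac{kw}{\varepsilon^2}+kw\,\log\frac2\varepsilon\,\log\Big(2+\frac n{kw}\Big)\Big\}\Big).$$

A randomized polynomial-time strategy attains this bound without knowing how many labels are wrong. Its main step repeats plain random querying $O(\log(2/\varepsilon))$ times.

For two classes we also study individual posets. On a full $m\times m$ matrix order with $\varepsilon\ge1/m$, the cost is $m/\varepsilon$ up to powers of $\log(2/\varepsilon)$. On any poset with $N$ lower sets and for fixed $\varepsilon$, it is $O(\log N\log\log n)$, and some two-attribute posets need that many queries. So the $O(\log N)$ bound of Linial and Saks for monotone labels does not extend to arbitrary labels, and in the worst case it fails by a factor $\Theta(\log\log n)$.

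# Chapter 1. Introduction

Suppose a bank wants to grade loan applications. A higher income or a longer repayment record should never lower the grade. If an expert rejects one application, all weaker ones can therefore be rejected unseen. Experts are not consistent, however, and they use information that is missing from the recorded attributes. A single unusual rejection can then spread to thousands of good applications. Asking again does not help if the expert stands by the answer.

The usual remedy is to change as few labels as possible until the data is monotone [4]. That computation reads all the labels, which is the expense that active learning is meant to avoid. In this paper we determine how many labels have to be read.

## 1.1 Active learning without relabeling

Let $P=(X,\preceq)$ be a known poset with $n$ points. Its width $w$ is the size of its largest antichain, and $N$ is its number of lower sets. The downset $\downarrow x$ and the upset $\uparrow x$ both include $x$. Logarithms have base 2.

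The hidden labeling $y:X\to\{0,\dots,k-1\}$ is arbitrary and fixed in advance. A query at $x$ returns $y(x)$. The error of a monotone function $f:X\to\{0,\dots,k-1\}$ is

$$\operatorname{err}(f)=\sum_{x\in X}|f(x)-y(x)|,$$

and $\mathrm{OPT}$ is the minimum of this error.

A strategy may be adaptive and randomized, and it must output a monotone $f$. It is *$\varepsilon$-accurate* if $\mathbb E\operatorname{err}(f)\le(1+\varepsilon)\mathrm{OPT}$ for every $y$. Its *cost* is the maximum over $y$ of its expected number of queries. Let $Q_\varepsilon(P,k)$ be the infimum of the costs of $\varepsilon$-accurate strategies.

For two classes we identify $f$ with the lower set $f^{-1}(0)$. We write $n_0(S)$ and $n_1(S)$ for the numbers of points of $S$ with labels 0 and 1. Let $I^*$ be an optimal lower set and $J$ any lower set. Comparing $I^*$ with the lower sets $I^*\cap J$ and $I^*\cup J$ gives

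$$n_1(I^*\setminus J)\le n_0(I^*\setminus J),\qquad n_0(J\setminus I^*)\le n_1(J\setminus I^*).\tag{1.1}$$

## 1.2 Research objective

For monotone binary labels, Linial and Saks [9] showed that the optimal number of queries is $\Theta(\log N)$. Soons [11] compared a strategy that counts lower sets with the GREEDY heuristic of Barile and Feelders [2] and with random querying. The real datasets in those experiments had to be relabeled first, and the thesis ends by asking whether this can be avoided.

The best earlier answer, for two classes, is due to Tao and Wang [12, 13, 14]. Random querying has expected error at most $2\,\mathrm{OPT}$ and cost $O(w\log(2n/w))$. Error $(1+\varepsilon)\mathrm{OPT}$ can be reached with high probability using

$$O\big(w\varepsilon^{-2}\log(2n/w)\log n\big)$$

queries. The lower bounds in [13] are of order $w/\varepsilon^2$ and $w\log(n/w)$. General bounds for agnostic active learning, such as [6], concern additive rather than relative error. This leaves our main question.

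*What is the exact order of the number of queries, for any number of classes?*

**Theorem 1.** *Let $1\le w\le n$, $k\ge2$, $0<\varepsilon\le1$ and $b=(k-1)w$. The maximum of $Q_\varepsilon(P,k)$ over posets with $n$ points and width at most $w$ is*

$$\Theta\Big(\min\Big\{n,\ \frac b{\varepsilon^2}+b\log\frac2\varepsilon\,\log\Big(2+\frac nb\Big)\Big\}\Big).$$

*The constants are absolute, and the lower bound holds with two attributes.*

Thus $1/\varepsilon^2$ need not be multiplied by any logarithm of $n$. On the other hand, the sum of the two earlier lower bounds cannot be attained.

A *matrix order* is a subset of $\{1,\dots,m\}^2$ with the product order. This is the special case solved in [11] for monotone labels.

*Are matrix orders easier than their width suggests?*

**Theorem 2.** *For every $m\times m$ matrix order, with or without gaps, and $0<\varepsilon\le1$,*

$$Q_\varepsilon(P,2)=O\big(m\varepsilon^{-1}\log^2(2/\varepsilon)\big).$$

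*For the full matrix and $1/m\le\varepsilon\le1$, we have $Q_\varepsilon(P,2)=\Omega\big(m\varepsilon^{-1}/\log^2(2/\varepsilon)\big)$.*

The last question concerns the quantity on which the strategies of [9, 11] are built.

*Does the number of lower sets still determine the cost?*

**Theorem 3.** *For every poset with $n\ge4$ points and $0<\varepsilon\le1$,*

$$\log N\le Q_\varepsilon(P,2)=O\big(\log N\,\log\log n\,\log(2/\varepsilon)+w/\varepsilon^2\big).$$

*For every fixed $\varepsilon>0$, however large, there are arbitrarily large two-attribute posets with $Q_\varepsilon(P,2)=\Omega_\varepsilon(\log N\log\log n)$.*

Since $w\le\log N$, the last bound matches the upper bound for fixed $\varepsilon$. All three upper bounds are attained in expected time polynomial in $n$, $k$ and $1/\varepsilon$.

## 1.3 Structure of this paper

Chapter 2 shows that repeated random querying confines the search to a small region. Chapter 3 finds a classifier inside that region. Both chapters assume two classes. Chapter 4 constructs hard labelings. Chapters 5, 6 and 7 apply these tools to posets of bounded width, matrix orders and general posets. Chapter 8 returns to the three questions.

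# Chapter 2. Repeated random querying

The strategy that serves as a baseline in [11] is our main tool. We first bound its two kinds of error separately, and then use these bounds to show what repetition achieves.

## 2.1 One sweep

A *sweep* of a set $S\subseteq X$ starts with $W=S$ and $Z=\emptyset$. While $W$ is nonempty, it queries a uniformly random $x\in W$.

- If $y(x)=0$, it moves $W\cap{\downarrow x}$ from $W$ to $Z$.
- If $y(x)=1$, it discards $W\cap{\uparrow x}$ from $W$.

The output is $\operatorname{Sweep}(S)=Z$. This is a lower set of $S$. Indeed, when a point enters $Z$, so does everything below it that is still in $W$. Nothing below it has been discarded, since the point would have been discarded too.

The next lemma is a two-sided form of Tao's factor 2 guarantee [12]. The pairing argument is in the spirit of the analysis of random pivots in [1].

**Lemma 1.** *For every lower set $I$ of $P$, the output $Z=\operatorname{Sweep}(S)$ satisfies*

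$$\mathbb E|(S\cap I)\setminus Z|\le n_1(S\cap I),\qquad \mathbb E|Z\setminus I|\le n_0(S\setminus I).$$

*Proof.* Put $D=S\cap I$ and consider one step. Let $\phi$ count the pairs $x\preceq x'$ in $D\cap W$ with $y(x)=1$ and $y(x')=0$.

A point $x'\in D\cap W$ with label 0 is discarded exactly when the query is a point below it with label 1. Such a point belongs to $D$. So the expected number of points of $D$ with label 0 discarded in this step is $\phi/|W|$.

A point $x\in D\cap W$ with label 1 enters $Z$ whenever the query is a point of $D$ above it with label 0. So the expected number of points of $D$ with label 1 entering $Z$ is at least $\phi/|W|$.

Summing over the steps gives $\mathbb E\,n_0(D\setminus Z)\le\mathbb E\,n_1(D\cap Z)$. Adding $\mathbb E\,n_1(D\setminus Z)$ to both sides proves the first inequality. The second follows by reversing the order and exchanging the labels. □

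## 2.2 Brackets

A *bracket* is a pair of lower sets $L\subseteq U$, and its *interior* is $K=U\setminus L$. The lower sets between $L$ and $U$ are exactly the sets $L\cup J$ with $J$ a lower set of $K$. The *loss* of the bracket is their smallest error minus $\mathrm{OPT}$.

To build a bracket, we keep sweeping the points that all earlier sweeps have put in class 1. Separately, we do the same for class 0:

$$U_0=\emptyset,\quad U_{i+1}=U_i\cup\operatorname{Sweep}(X\setminus U_i),\qquad L_0=X,\quad L_{i+1}=\operatorname{Sweep}(L_i).$$

Each sweep uses fresh randomness. All these sets are lower sets of $P$.

**Proposition 1.** *For $t\ge1$, the bracket $(L_t\cap U_t,\,U_t)$ has expected loss at most $2^{1-t}\mathrm{OPT}$, and its interior has expected size at most $t\cdot\mathrm{OPT}$.*

*Proof.* Fix an optimal $I^*$. By Lemma 1 and (1.1),

$$\mathbb E\big[\,|I^*\setminus U_{i+1}|\;\big|\;U_i\big]\le n_1(I^*\setminus U_i)\le\tfrac12|I^*\setminus U_i|.$$

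For $i=0$ the middle term is $n_1(I^*)$. Together with the symmetric argument, this gives

$$\mathbb E|I^*\setminus U_t|\le2^{1-t}n_1(I^*),\qquad \mathbb E|L_t\setminus I^*|\le2^{1-t}n_0(X\setminus I^*).$$

The lower set $(I^*\cup L_t)\cap U_t$ lies in the bracket and differs from $I^*$ only on these two sets. Since $\mathrm{OPT}=n_1(I^*)+n_0(X\setminus I^*)$, the bound on the loss follows.

By Lemma 1 again, each sweep adds at most $n_0(X\setminus I^*)$ points to $U_i\setminus I^*$ in expectation. Likewise, each sweep adds at most $n_1(I^*)$ points to $I^*\setminus L_i$ in expectation. The interior is contained in $(U_t\setminus I^*)\cup(I^*\setminus L_t)$. □

The loss therefore falls exponentially in $t$, while the interior grows only linearly.

## 2.3 The cost of a sweep

For a nonempty $S\subseteq X$, define

$$g(S)=\frac{|S|^2}{\sum_{x\in S}\min\{|S\cap{\downarrow x}|,\ |S\cap{\uparrow x}|\}}.$$

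Then $1\le g(S)\le|S|$. For $0\le j\le\lceil\log n\rceil$, let $g_j$ be the maximum of $g(S)$ over sets with $2^{j-1}<|S|\le2^j$. Put $G=\sum_jg_j$.

**Lemma 2.** *For every labeling, a sweep makes at most $2G$ queries in expectation.*

*Proof.* Say that a step is in phase $j$ if it starts with $2^{j-1}<|W|\le2^j$. Such a step removes at least $|W|/g(W)>2^{j-1}/g_j$ points in conditional expectation. All steps of phase $j$ together remove at most $2^j$ points. Hence their expected number is at most $2g_j$. □

# Chapter 3. From a bracket to a classifier

Once the interior has size $O(\mathrm{OPT})$, uniform sampling inside it gives a relative error guarantee. Proposition 1 misses this size by the factor $t$, so we remove that factor first.

## 3.1 Shrinking the bracket

We use the following theorem of Li, Long and Srinivasan [8]. Consider a distribution and a family of sets of VC dimension at most $d$. Let $0<a,\delta<1$ and $0<\nu\le1/2$. Draw

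$$O\Big(\frac{d\log(1/\nu)+\log(1/\delta)}{a^2\nu}\Big)$$

independent samples. With probability at least $1-\delta$, the probability $p$ and the sample frequency $\hat p$ of every set in the family satisfy

$$|p-\hat p|\le a(p+\hat p+\nu).\tag{3.1}$$

Lower sets have VC dimension at most $w$. Differences of two lower sets have VC dimension at most $2w$. Indeed, by Dilworth's theorem any $2w+1$ points contain a chain of three, and a difference that contains its ends contains its middle.

**Lemma 3.** *Let a bracket have interior $K$, and let $0<\nu\le1/2$. With $O(w\nu^{-1}\log(1/\nu))$ queries we can find a new bracket whose interior has expected size at most $33\,\mathrm{OPT}+35\nu|K|$. The expected increase in loss is at most $11\nu|K|$.*

*Proof.* Assume $K\ne\emptyset$ and sample uniformly from $K$. Let $\hat n_0(D)$ and $\hat n_1(D)$ be the sample estimates of $n_0(D)$ and $n_1(D)$. Put $z=\nu|K|$. Apply (3.1) with $a=1/3$ and $\delta=\nu/2$, once for each label. With probability at least $1-\nu$,

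$$\hat n_c(D)\le2n_c(D)+z,\qquad n_c(D)\le2\hat n_c(D)+z\tag{3.2}$$

for $c=0,1$ and every difference $D$ of lower sets of $K$.

Among the lower sets of $K$, let $U'$ maximize $8\hat n_0-\hat n_1$ and let $L'$ maximize $\hat n_0-8\hat n_1$. If the old bracket is $(L,U)$, the new one is $(L\cup(L'\cap U'),\,L\cup U')$.

Let $J^*$ be optimal for the poset $K$. It makes at most $\mathrm{OPT}$ errors on $K$. Assume (3.2).

For $D=J^*\setminus U'$, comparing $U'$ with $U'\cup J^*$ gives $8\hat n_0(D)\le\hat n_1(D)$. Also $n_1(D)\le n_0(D)$, by (1.1) applied in $K$. Therefore

$$n_0(D)\le\tfrac14\hat n_1(D)+z\le\tfrac12n_0(D)+\tfrac54z,$$

and so $|D|\le2n_0(D)\le5z$.

For $D=U'\setminus J^*$, comparing $U'$ with $U'\cap J^*$ gives $\hat n_1(D)\le8\hat n_0(D)$. Hence $n_1(D)\le32n_0(D)+17z$, and so $|D|\le33n_0(D)+17z$.

By symmetry,

$$|L'\setminus J^*|\le5z,\qquad |J^*\setminus L'|\le33n_1(J^*\setminus L')+17z.$$

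The new interior lies in $(U'\setminus J^*)\cup(J^*\setminus L')$, so its size is at most $33\,\mathrm{OPT}+34z$. The set $(J^*\cup L')\cap U'$ differs from $J^*$ on at most $10z$ points, which bounds the increase in loss.

If (3.2) fails, both quantities are at most $|K|$. This adds at most $z$ to each expectation. □

## 3.2 Sampling the interior

For independent uniform signs $\xi_x$, put

$$\operatorname{Rad}(S)=\mathbb E\max_J\Big|\sum_{x\in J}\xi_x\Big|,$$

where $J$ ranges over the lower sets of $S$. We need two standard facts [3].

- For at most $A$ sets, each of size at most $s$, the expected largest absolute sum of signs is at most $\sqrt{2s\ln(2A)}$.
- For independent bounded variables $v_x$, symmetrization gives $\mathbb E\max_J|\sum_J(v_x-\mathbb Ev_x)|\le2\,\mathbb E\max_J|\sum_J\xi_xv_x|$.

We bound $\operatorname{Rad}$ by chaining along the query tree of GREEDY.

**Lemma 4.** *If $2^{h-1}<|S|\le2^h$, then*

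$$\operatorname{Rad}(S)\le3\sum_{j=0}^h\sqrt{2^j(g_j+\dots+g_h)}.$$

*Proof.* Label $S$ according to a lower set $J$. Run a sweep, but always query a point that maximizes $\min\{|W\cap{\downarrow x}|,|W\cap{\uparrow x}|\}$, with ties broken in a fixed way. Every step removes at least $|W|/g(W)$ points. So phase $j$ has at most $2g_j$ steps.

Let $J_j$ be the set moved to $Z$ in phase $j$. These sets partition $J$, and $|J_j|\le2^j$. The set $J_j$ is determined by at most $2(g_j+\dots+g_h)$ binary answers. As $J$ varies, it therefore takes at most $4^{g_j+\dots+g_h}$ values. Apply the first fact to each $j$ and add. □

**Lemma 5.** *Let $\rho$ be concave on $[0,\infty)$, with $\operatorname{Rad}(S)\le\rho(|S|)$ for all $S\subseteq X$, and let $q>0$. Given a bracket with interior $K$, at most $q$ queries in expectation yield a lower set whose expected error exceeds the best in the bracket by at most $4|K|\rho(q)/q$.*

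*Proof.* If $q\ge|K|$, query all of $K$. Otherwise, include each point of $K$ independently with probability $p=q/|K|$ in a set $S$, and query $S$.

Put $\sigma=n_0-n_1$. Minimizing the error in the bracket means maximizing $\sigma(J)$ over lower sets $J$ of $K$. We maximize $\hat\sigma(J)=\sigma(J\cap S)/p$ instead, which loses at most $2\max_J|\hat\sigma(J)-\sigma(J)|$. By symmetrization and Jensen's inequality,

$$\mathbb E\max_J|\hat\sigma(J)-\sigma(J)|\le\frac2p\,\mathbb E\operatorname{Rad}(S)\le\frac{2\rho(q)}p.\qquad\square$$

## 3.3 The complete strategy

**Proposition 2.** *Let $0<\varepsilon\le1$, let $\rho$ be as in Lemma 5, and suppose $\rho(q)\le\varepsilon q/400$. There is an $\varepsilon$-accurate strategy that uses $O(\log(2/\varepsilon))$ sweeps and, in expectation, $O(w\varepsilon^{-1}\log^2(2/\varepsilon)+q)$ further queries.*

*Proof.* Put $t=\lceil\log(1/\varepsilon)\rceil+3$ and $\nu=\varepsilon/(40t)$.

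1. Build the bracket of Proposition 1. Its expected loss is at most $0.25\,\varepsilon\,\mathrm{OPT}$.
2. Apply Lemma 3. The expected loss grows by at most $11\nu t\,\mathrm{OPT}=0.275\,\varepsilon\,\mathrm{OPT}$. The new interior has expected size at most $34\,\mathrm{OPT}$.
3. Apply Lemma 5. This adds at most $0.34\,\varepsilon\,\mathrm{OPT}$ in expectation.

The three terms sum to at most $\varepsilon\,\mathrm{OPT}$. □

Every optimization in this strategy maximizes a linear function over lower sets, which is a minimum cut problem [10].

Brackets also give guarantees that hold with high probability.

**Proposition 3.** *Let $0<\delta\le1/2$ and $0<\varepsilon\le1$.*

*(a) An exactly optimal lower set can be found with probability at least $1-\delta$, using $O((G+\mathrm{OPT})\log(n/\delta))$ queries in expectation.*

*(b) Error at most $(1+\varepsilon)\mathrm{OPT}$ can be reached with probability at least $1-\delta$, using $O(\log(1/\delta))$ runs of an $(\varepsilon/80)$-accurate strategy and $O((w+\log(1/\delta))/\varepsilon^2)$ further queries.*

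*Proof.* (a) Take $t=\lceil\log(n/\delta)\rceil+1$ in Proposition 1 and query the whole interior. The loss is a nonnegative integer with expectation at most $\delta$.

(b) Make $r=O(\log(1/\delta))$ independent runs, with $r$ a multiple of 10. Call an output good if its error is at most $(1+\varepsilon/4)\mathrm{OPT}$. By Markov's inequality, each is good with probability at least $0.95$. So at least $0.9r$ are good with probability at least $1-\delta/2$. Assume this.

Let $U$ consist of the points in more than $0.2r$ outputs, and $L$ of those in more than $0.8r$. Every point of $U\setminus L$ is misclassified by at least $0.1r$ good outputs. Hence $|U\setminus L|\le12.5\,\mathrm{OPT}$.

Let $H_i$ be the lower set of points in at least $i$ good outputs, for $i$ from 1 to the number of good outputs. The sets $H_i$ have the same total error as the good outputs, and each has error at least $\mathrm{OPT}$. The $r/2$ sets with $0.2r<i\le0.7r$ lie between $L$ and $U$. So this bracket has loss at most $\varepsilon\,\mathrm{OPT}/2$.

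Finally, sample $U\setminus L$ and minimize the sample error. By (3.1) with $\nu=1/2$ and $a=\varepsilon/125$, this adds at most $\varepsilon|U\setminus L|/25\le\varepsilon\,\mathrm{OPT}/2$, with probability at least $1-\delta/2$. □

# Chapter 4. Hard labelings

In this chapter $k$ is arbitrary, and we fix an $\varepsilon$-accurate strategy of cost $Q$. A monotone labeling has $\mathrm{OPT}=0$, so the strategy must return it with probability 1. This already gives a first bound.

**Lemma 6.** *If $F$ is a family of monotone labelings in which each point takes at most two values, then $Q\ge\log|F|$.*

*Proof.* For almost every random seed, the strategy is a binary decision tree that identifies all members of $F$. Its average depth on $F$ is at least $\log|F|$. □

## 4.1 Hidden blocks

Even when all answers are consistent, the strategy has to look for a block of contrary labels behind a few misleading ones. Part (b) below uses the same mechanism as the lower bound for the noisy OR function [5].

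**Lemma 7.** *Let $\emptyset\ne B\subseteq D\subseteq X$. Suppose that $y^0$ and $y^0-\mathbf 1_D$ are both monotone labelings. Let $q_B$ be the number of points of $B$ queried on input $y^0$.*

*(a) If $|D\setminus B|\le|B|/(2+2\varepsilon)$, then $\mathbb E\,q_B\ge1/2$.*

*(b) If $|D\setminus B|\le|B|/4$ and $\varepsilon\le1/8$, then $\mathbb E\,q_B\ge q_0/2$, where $q_0=\min\{|B|/12,\ \log_4(1/(8\varepsilon))\}$.*

*Proof.* (a) The input $y^0-\mathbf 1_B$ has $\mathrm{OPT}\le|D\setminus B|$. For a seed with $q_B=0$, the strategy returns $y^0$ on this input too, with error $|B|$. So $\Pr[q_B=0]\,|B|\le(1+\varepsilon)|D\setminus B|\le|B|/2$.

(b) Use the input $y^0-\mathbf 1_{B'}$, where $B'$ contains each point of $B$ independently with probability $3/4$. The functions $y^0$ and $y^0-\mathbf 1_D$ have errors $|B'|$ and $|D|-|B'|$. In particular $\mathbb E\,\mathrm{OPT}\le|B|/2$.

Fix a seed with $q_B\le q_0$. With probability $4^{-q_B}\ge8\varepsilon$, none of these $q_B$ points lies in $B'$, and the strategy returns $y^0$. Conditional on this event, its expected excess over $\mathrm{OPT}$ is at least

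$$\tfrac32(|B|-q_B)-|D|\ge\tfrac14|B|-\tfrac32q_B\ge\tfrac18|B|.$$

The excess is never negative. Hence $\Pr[q_B\le q_0]\cdot\varepsilon|B|\le\varepsilon|B|/2$, and so $\Pr[q_B>q_0]\ge1/2$. □

## 4.2 Nearly balanced pieces

The second construction is the usual reduction from biased coins [7, 13]. We need a version that allows several classes and pieces that are not chains.

**Lemma 8.** *Let $S_1,\dots,S_b$ be disjoint sets of $\ell$ points each, and let $y^0$ be constant on each of them. Suppose that subtracting 1 from $y^0$ on any subfamily of these sets, including the empty one, gives a monotone labeling. If $M\ge2\operatorname{Rad}(S_i)$ for all $i$ and $\varepsilon\ell\le M\le\ell/32$, then*

$$Q\ge\frac{b\ell^2}{4096M^2}.$$

*Proof.* Put $\gamma=8M/\ell\le1/4$, and choose independent uniform signs $s_i$. For $x\in S_i$, independently set $\sigma_x=1$ with probability $1/2+s_i\gamma$, and $\sigma_x=-1$ otherwise. Let $y(x)=y^0(x)-1$ where $\sigma_x=1$, and $y(x)=y^0(x)$ everywhere else.

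The expected error of $y^0$ is $b\ell/2$. Lowering the pieces with $s_i=1$ shows that

$$\mathbb E\,\mathrm{OPT}\le b\ell/2-b\gamma\ell.$$

For the output $f$, the set $J_i=\{x\in S_i:f(x)<y^0(x)\}$ is a lower set of $S_i$. A pointwise comparison gives

$$\operatorname{err}(f)\ge\operatorname{err}(y^0)-\sum_i\sum_{x\in J_i}\sigma_x.$$

Let $\tau_i$ be the total variation distance between the runs conditional on $s_i=1$ and on $s_i=-1$. The conditional mean of $\sigma_x$ is $2\gamma s_i$. So symmetrization gives

$$\mathbb E\sum_{x\in J_i}\sigma_x\le2\gamma\,\mathbb E\big[s_i|J_i|\big]+M\le\gamma\ell\tau_i+M.$$

Let $q_i$ count the queried points of $S_i$. Each contributes at most $16\gamma^2$ nats to the relative entropy between the two runs. By the chain rule, that relative entropy is at most $16\gamma^2\,\mathbb E[q_i\mid s_i=1]\le32\gamma^2\,\mathbb Eq_i$. Pinsker's inequality gives $\tau_i\le4\gamma\sqrt{\mathbb Eq_i}$.

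If $Q<b/(64\gamma^2)$, the average of the $\tau_i$ is at most $1/2$. The expected excess is then at least $b(\gamma\ell/2-M)=3bM$. This is more than $\varepsilon b\ell/2\ge\varepsilon\,\mathbb E\,\mathrm{OPT}$, a contradiction. □

# Chapter 5. Querying posets of bounded width

A poset of width $w$ can be partitioned into $w$ chains. This controls all the quantities from Chapters 2 and 3.

**Lemma 9.** *For every nonempty $S\subseteq X$, we have $g(S)\le4w$ and $\operatorname{Rad}(S)=O(\sqrt{w|S|})$.*

*Proof.* If a chain contains $s$ points of $S$, they contribute at least $\sum_{j=1}^s\min\{j,s+1-j\}\ge s^2/4$ to the denominator of $g(S)$. By Cauchy–Schwarz, the $w$ chains contribute at least $|S|^2/(4w)$. Lemma 4 now bounds $\operatorname{Rad}(S)$ by $6\sum_{j\le h}\sqrt{2^jw(h-j+1)}=O(\sqrt{w2^h})$. □

We may thus take $q=O(w/\varepsilon^2)$ in Proposition 2. Since $\log^2(2/\varepsilon)=O(1/\varepsilon)$, we get

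$$Q_\varepsilon(P,2)=O\big(G\log(2/\varepsilon)+w/\varepsilon^2\big).\tag{5.1}$$

Also $G\le\sum_j\min\{2^j,4w\}=O(w\log(2n/w))$. With Proposition 3(b), this improves the high-probability bound of [13] as well.

## 5.1 The upper bound of Theorem 1

For $c=1,\dots,k-1$, consider the binary labeling $y_c=\mathbf 1[y\ge c]$, with optimum $\mathrm{OPT}_c$. The error of a monotone $f$ is the sum of the errors of its thresholds $\mathbf 1[f\ge c]$. Hence $\sum_c\mathrm{OPT}_c\le\mathrm{OPT}$.

Run the binary strategy on each $y_c$, and output the sum of the resulting functions $f_c$. This sum is monotone. By the triangle inequality, its expected error is at most $(1+\varepsilon)\sum_c\mathrm{OPT}_c$. The queries outside the sweeps cost $O(b/\varepsilon^2)$ in total.

To save queries, we let corresponding sweeps of the $k-1$ problems share their randomness. For each such group of sweeps, draw a fresh sequence $x_1,x_2,\dots$ of independent uniform points of $X$. Each sweep reads the sequence and skips points outside its current set $W$. This leaves the distribution of each binary run unchanged.

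Let $W_i$ be the current set of one sweep after $i$ draws, and put $p_i=\mathbb E|W_i|/n$. By Lemma 9, the next draw removes at least $|W_i|^2/(4wn)$ points in conditional expectation. Jensen's inequality gives

$$p_{i+1}\le p_i-\frac{p_i^2}{4w}.$$

While the terms are positive, this implies $1/p_{i+1}\ge1/p_i+1/(4w)$. Hence $p_i\le4w/(4w+i)$.

Some sweep in the group therefore uses draw $i+1$ with probability at most $\min\{1,4b/(i+1)\}$. After $n$ draws, each sweep makes at most $|W_n|$ further queries, and $\mathbb E|W_n|\le4w$. So the group costs at most

$$\sum_{i=1}^n\min\{1,4b/i\}+4b=O\big(b\log(2+n/b)\big).$$

There are $O(\log(2/\varepsilon))$ groups. Alternatively, $n$ queries solve all the binary problems exactly. This proves the upper bound. □

## 5.2 The lower bound of Theorem 1

If $b>n$, use only $\lfloor n/w\rfloor+1$ of the classes. This makes $n/2\le b\le n$, and (5.2) below gives the required $\Omega(n)$. So assume $b\le n$, and put $u=\lfloor n/b\rfloor$.

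Take $w$ mutually incomparable chains, each made of $k-1$ consecutive segments of $u$ points. Let $y^0=c$ on the $c$-th segment of each chain. Put any remaining points on top of one chain, with label $k-1$. This poset can be realized with two attributes.

Subtracting 1 on an arbitrary initial part of each segment preserves monotonicity. So Lemma 6 gives

$$Q\ge b\log(u+1).\tag{5.2}$$

Next, let the pieces be the lowest $\ell=\min\{u,\lfloor\varepsilon^{-2}\rfloor\}$ points of each segment. By Lemma 9 for a chain, we may take $M=C\sqrt\ell$ with an absolute constant $C\ge1$. Then $M\ge\varepsilon\ell$. If $M\le\ell/32$, apply Lemma 8. Otherwise $\ell$ is bounded, and we use (5.2). In both cases,

$$Q=\Omega\big(b\min\{u,\varepsilon^{-2}\}\big).\tag{5.3}$$

If $u<\varepsilon^{-2}$, this is $\Omega(n)$ and we are done. If $u\ge\varepsilon^{-2}$ and $\varepsilon>1/64$, then (5.2) and (5.3) suffice.

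In the remaining case, take in every segment the blocks of positions $(\lambda,5\lambda]$, for $\lambda=5^j\lceil\sqrt u\rceil$ with $j\ge0$ and $5\lambda\le u$. There are $\Omega(b\log u)$ such blocks, and they are disjoint. For a block $B$, let $D$ be the first $5\lambda$ points of its segment. Then $|D\setminus B|=|B|/4$ and $|B|\ge4/\varepsilon$.

By Lemma 7(b), each block receives $\Omega(\log(1/\varepsilon))$ queries in expectation, all on the same input $y^0$. Hence $Q=\Omega(b\log u\log(1/\varepsilon))$. Together with (5.3), this proves Theorem 1. □

# Chapter 6. Querying matrix orders

In a matrix, large sets contain many more comparable pairs than a chain partition shows. This makes the early phases of a sweep cheap, and it also reduces the final sample.

**Lemma 10.** *In an $m\times m$ matrix order, $G=O(m)$ and $\operatorname{Rad}(S)=O(m\log(2+|S|/m))$.*

*Proof.* Let $s=|S|\ge32m$ and $\lambda=\lfloor s/(32m)\rfloor$. Cut the matrix into squares of side $\lambda$, truncated at the border. These squares form at most $4m/\lambda$ increasing diagonals. Points in different squares of one diagonal are comparable.

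List the $s'$ points of $S$ on a diagonal square by square. The $j$-th has at least $j-\lambda^2$ points below it and at least $s'+1-j-\lambda^2$ points above it. As in Lemma 9, the denominator of $g(S)$ is therefore at least

$$\frac{s^2\lambda}{16m}-\lambda^2s\ge\frac{s^2\lambda}{32m}.$$

So $g(S)\le32m/\lambda\le2048m^2/s$. Together with $g(S)\le|S|$, this gives $g_j=O(\min\{2^j,m^2/2^j\})$ for every $j$. Hence $G=O(m)$.

In Lemma 4, each term with $2^j\ge m$ is $O(m)$, and there are $O(\log(2+|S|/m))$ of them. The other terms are $O(\sqrt{2^jm})$ and sum to $O(m)$. □

*Proof of Theorem 2.* The width is at most $m$. By Lemma 10, we may take $q=O(m\varepsilon^{-1}\log(2/\varepsilon))$ in Proposition 2. With Lemma 2, this gives the upper bound.

For the lower bound, put $\lambda=\lfloor1/\varepsilon\rfloor$ and $b=\lfloor m/\lambda\rfloor$. Index the squares of side $\lambda$ by $(i,j)$, starting from $(1,1)$. Let $y^0=0$ on the squares with $i+j\le b$, and $y^0=1$ elsewhere.

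The $b$ squares with $i+j=b+1$ can be lowered independently. We take them as pieces, with $\ell=\lambda^2$. By Lemma 10 for a single square, we may take $M=C\lambda\log(2+\lambda)$ with an absolute constant $C\ge1$. Then $M\ge\varepsilon\ell$. If $M\le\ell/32$, Lemma 8 gives

$$Q=\Omega\Big(\frac{m\lambda}{\log^2(2+\lambda)}\Big).$$

Otherwise $\lambda$ is bounded, and Lemma 6 gives $Q\ge\log\binom{2m}m\ge m$. □

# Chapter 7. Querying general posets

We now compare the cost of a sweep with the number of lower sets. A set on which queries make slow progress contains many antichains, and the antichains of $P$ are in bijection with its lower sets.

## 7.1 The upper bound

**Lemma 11.** *If $n\ge4$, then $G=O(\log N\log\log n)$.*

*Proof.* Let $s=|S|$, $g=g(S)$ and $\Lambda=384\log N$. We first show that

$$g\log(4s/g)\le\Lambda.\tag{7.1}$$

For $g<128$, this follows from $N\ge n+1$. So let $g\ge128$, and put $d=2s/g$.

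At least half the points of $S$ have a downset or an upset of size at most $d$ within $S$. By symmetry, assume that a set $T$ of at least $s/4$ points has small downsets. At most $2d|T|$ ordered pairs in $T$ are comparable or equal. So at least $s/8$ points of $T$ are each comparable or equal to at most $4d$ points of $T$.

From these points, choose $a=\lceil s/(64d)\rceil=\lceil g/128\rceil$ pairwise incomparable ones in succession. Earlier choices exclude fewer than $s/16$ points, so at least $s/16$ choices remain at every step. Since $a\le g/64$,

$$N\ge\frac{(s/16)^a}{a!}\ge\Big(\frac s{16a}\Big)^a\ge\Big(\frac{4s}g\Big)^{g/128}.$$

This proves (7.1).

In particular $g\le\Lambda$. If $s\ge2^i\Lambda$ with $i\ge0$, then (7.1) gives $g\le\Lambda/(i+2)$. So the terms $g_j$ with $2^{j-1}\ge\Lambda$ sum to at most

$$\Lambda\sum_{0\le i\le\log n}\frac1{i+2}=O(\Lambda\log\log n).$$

The remaining terms sum to $O(\Lambda)$, because $g_j\le2^j$. □

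Lemma 6, Lemma 11 and (5.1) give the first statement of Theorem 3.

## 7.2 The extra factor is necessary

Put $\ell_i=4^{2^i}$. Let $P_0$ be a chain of $\ell_0=4$ points. To form $P_i$, take two incomparable copies of $P_{i-1}$ and place a chain of $\ell_i$ points above both. Disjoint unions and stacking preserve realizability with two attributes. By induction, $|P_i|\le2\ell_i$.

The number $N_i$ of lower sets satisfies $N_0=5$ and

$$N_i=N_{i-1}^2+\ell_i\le2N_{i-1}^2.$$

Hence $2N_i\le10^{2^i}$. The poset $P_h$ therefore has

$$\log N\le4\cdot2^h,\qquad \log\log n\le h+2.$$

Fix $\varepsilon>0$, put $\beta=\lceil4(1+\varepsilon)\rceil+1$, and let $y^0$ be identically 1. For $1\le i\le h$, the poset $P_h$ contains $2^{h-i}$ copies of the top chain of $P_i$. At most $4\ell_{i-1}$ points lie below each copy.

In each copy, take the blocks of positions $(\lambda,\beta\lambda]$, for $\lambda=4\ell_{i-1}\beta^j$ with $j\ge0$ and $\beta\lambda\le\ell_i$. Their number is

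$$\Big\lfloor\frac{2^i-2}{\log\beta}\Big\rfloor\ge\frac{2^i}{\log\beta}-2.$$

For a block $B$, let $D$ be the smallest lower set containing it. Then $|D\setminus B|\le2\lambda\le|B|/(2+2\varepsilon)$. All the blocks are disjoint, so Lemma 7(a) gives

$$Q_\varepsilon(P_h,2)\ge\frac12\sum_{i=1}^h2^{h-i}\Big(\frac{2^i}{\log\beta}-2\Big)\ge\frac{h2^h}{2\log\beta}-2^h.$$

For large $h$ this is $\Omega_\varepsilon(\log N\log\log n)$, which completes the proof of Theorem 3. □

The input in this proof is perfectly monotone. The extra queries are spent on checking that the inferred labels can be trusted.

# Chapter 8. Conclusion and discussion

## 8.1 Conclusion

*What is the exact order of the number of queries, for any number of classes?*

For expected absolute error and the hardest poset of a given size and width, Theorem 1 determines it for all parameters. Unless reading every label is cheaper, the cost has two parts. Locating the disputed region costs $b\log(2/\varepsilon)\log(2+n/b)$, and choosing a classifier inside it costs $b/\varepsilon^2$. Neither step needs relabeled data or knowledge of $\mathrm{OPT}$.

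*Are matrix orders easier than their width suggests?*

Yes. For two classes, the dependence on the accuracy drops from $1/\varepsilon^2$ to $1/\varepsilon$, up to logarithms. On the full matrix this exponent is optimal for $\varepsilon\ge1/m$.

*Does the number of lower sets still determine the cost?*

For two classes and fixed accuracy, it does so up to a factor $O(\log\log n)$. That factor is necessary even with two attributes.

## 8.2 Further research

The bounds for matrices differ by powers of $\log(2/\varepsilon)$. We also have no formula that gives the cost on every individual poset up to a constant, and our bounds for individual posets cover two classes only. With more classes, we have treated absolute error but not the number of misclassified points, which does not split into thresholds.

Finally, the factor $\log(2/\varepsilon)$ in our lower bound uses the guarantee on expected error. A strategy that only has to succeed with a fixed probability may be cheaper for some parameters.
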